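# Distributed Nash Equilibrium Seeking with $\tilde O(n^2\kappa^{3/5})$ Bits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a game with $n$ agents and condition number $\kappa$. Quantized extragradient play finds its Nash equilibrium (NE) with $\tilde O(n^2\kappa)$ transmitted bits, because each of its $\tilde O(\kappa)$ iterations tells every agent about every action. We show that compression can lower the exponent of $\kappa$. For every strongly monotone game with a Lipschitz game mapping, we give a linearly convergent algorithm that transmits $\tilde O(\bar d(n^2\kappa^{3/5}+n\kappa))$ bits. Here $\bar d$ is the mean distance to one chosen agent in a directed communication graph. The number of exchanges with that agent remains $\tilde O(\kappa)$, and no second derivatives are assumed to exist. We also show that the saving is impossible under restricted strong monotonicity. In that class, for $n\ge\kappa^5$, every protocol needs $\Omega(n^2\kappa)$ bits, whatever its compressors, and even if each agent evaluates its own gradient $\exp(n^{1/4})$ times. The two standard monotonicity assumptions, which give the same iteration complexity, therefore give polynomially different bit complexities.

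## I. INTRODUCTION

In distributed NE seeking, an agent has access to its own cost function but must learn the other agents' actions from messages. Standard algorithms let each agent maintain an estimate of the whole action profile [2]–[4]. Their messages therefore grow with the number of agents.

Chen et al. [1] showed that these messages can be compressed while keeping linear convergence. They allow directed graphs and a broad class of compressors, and they relax strong monotonicity to restricted strong monotonicity. Their simulations show a large saving in bits. Later work reduced each message to logarithmically many bits [5] and combined compression with local steps [6]. Compression has also been studied for variational inequalities whose operator is a sum [7]. In [1], [5] and [6], shorter messages come with a slower guaranteed rate. This leaves open how far compression can reduce the *total* number of bits.

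There is a natural benchmark. The extragradient method needs $O(\kappa\log(1/\varepsilon))$ iterations under either monotonicity assumption [8], and first-order methods cannot do better [9]. Rounding its iterates and sending them to all agents costs $\tilde O(n^2\kappa)$ bits. Cutting-plane methods [10] give $\tilde O(n^3)$. Bounds of order $n^2$ are available for linear problems (see [11]), and Jacobians help when they are Lipschitz [12]. For general strongly monotone games, we know of no earlier bound below $n^2\min\{\kappa,n\}$.

This paper makes two contributions.

1. For strongly monotone games, we give an algorithm whose total communication is $\tilde O(\bar d(n^2\kappa^{3/5}+n\kappa))$ bits (Theorem 1). On complete graphs, stars and expanders, it improves on both bounds above throughout the range $1\ll\kappa\ll n^{5/3}$, up to logarithmic factors. In an average iteration, an agent receives only about $\kappa^{-2/5}$ bits per opponent.
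2. For the restricted strongly monotone games considered in [1], we prove that $\Omega(n^2\kappa)$ bits are necessary on every graph (Theorem 2). This is tight up to logarithmic factors. It holds in a model that contains the new algorithm, so it separates the two classes of games.

The algorithm rests on two observations. First, collecting one Jacobian row from every agent costs no more than broadcasting one action profile. Second, after Gaussian smoothing, that Jacobian predicts the effect of Gaussian compression noise to second order, even if the game is only Lipschitz.

Several ingredients come from earlier work. The link between compression noise and smoothing, and compressors with exactly Gaussian error, appear in [13], [14]. Our schedule of messages is the binary-tree mechanism of differential privacy [15]. The inner iteration uses quadratic models in the manner of [16], and solving subproblems on small balls follows [17]. The outer iteration is a version of the anchored, extrapolated proximal schemes that attain the optimal second-order complexity for monotone problems [18]–[20]. The lower bound uses hidden random directions as in [21], [22]. What is new is the noise cancellation, its analysis under errors that are reused across iterations, and the lower-bound construction with hidden agents.

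*Notations:* $\|\cdot\|$ and $\|\cdot\|_{\rm F}$ are the Euclidean and Frobenius norms. $B(c,\rho)$ is a closed ball, and $\Pi_X$ is the projection onto $X$. For a random vector, $\|Y\|_{L^q}=(\mathbb E\|Y\|^q)^{1/q}$. We write $\mathcal N_z$ for the Gaussian law $N(0,z^2I/n)$ on $\mathbb R^n$. The symbol $\tilde O$ hides logarithmic factors in $n$, $\kappa$, the accuracy and the failure probability.

## II. PRELIMINARIES AND PROBLEM STATEMENT

### A. Network Model

There are $n\ge2$ agents on a known directed graph.

**Assumption 1.** The graph is strongly connected.

One agent is chosen as the *hub*. Let $\bar d\ge1$ be the mean length of a shortest path to the hub from the other agents.

In a *protocol*, every agent runs a sequential program with access to a shared random source. At each step it may evaluate its own partial gradient at any point of $\mathbb R^n$, send a binary message to an out-neighbor, wait for and read its next message, or output its action. Local computation is free. Agents take steps in a fixed order, and messages are delivered first in, first out. The *cost* is the total number of bits sent over all links, including sender names and delimiters.

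### B. Compressors

We use a random sketch whose error is exactly Gaussian. Fix a noise level $z>0$ and let $\sigma=z/\sqrt n$. To compress $\Delta\in\mathbb R^n$, the sender proceeds as follows.

1. Let $u=\Delta/\|\Delta\|$, or any unit vector if $\Delta=0$. Draw $\zeta\sim N(0,1)$ and set $b=\|\Delta\|/\sigma+\zeta$.
2. Take fresh shared vectors $Z_1,Z_2,\ldots\sim N(0,I)$ and set $a_j=\langle Z_j,u\rangle$.
3. Let $s\ge2$ be the least integer with $a_1^2+\dots+a_s^2\ge b^2$.
4. By a fixed rule depending only on $(a_1,\dots,a_s,b)$, choose a unit vector $w\in\mathbb R^s$ with $\sum_jw_ja_j=b$. Send $w$.

The decoded vector is $\mathcal C_z(\Delta)=\sigma\sum_{j\le s}w_jZ_j$.

**Claim 1.** For every $\Delta$, the error $\mathcal C_z(\Delta)-\Delta$ has law $\mathcal N_z$. For $q\ge1$, with probability at least $1-2e^{-q}$,
$$s\le 4n\|\Delta\|^2/z^2+12q .$$

*Proof.* See Appendix A. ∎

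The law of the error does not depend on the input. Hence successive errors are independent, even when the inputs are chosen adaptively.

### C. Problem Statement

Agent $i$ chooses $x_i\in\mathbb R$ and has cost $J_i(x)$. The game mapping is $F=(F_1,\dots,F_n)$, where $F_i=\partial J_i/\partial x_i$.

**Assumption 2.** Each $J_i$ is differentiable and strongly convex in $x_i$, and $F$ is $L$-Lipschitz.

Under Assumption 2, the NE are the zeros of $F$. We compare two further conditions.

**Assumption 3 (strong monotonicity).** For all $x,y$, $\langle F(x)-F(y),x-y\rangle\ge\mu\|x-y\|^2$.

**Assumption 4 (restricted strong monotonicity).** There is a zero $x^\star$ of $F$ such that $\langle F(x),x-x^\star\rangle\ge\mu\|x-x^\star\|^2$ for all $x$.

With Assumption 2 in force, Assumption 3 implies Assumption 4, and either one gives a unique NE $x^\star$. Let $\kappa=L/\mu$. The agents know $\mu$, $L$, a point $x^0$ and a bound $R\ge\|x^0-x^\star\|$. They must output a profile $x$ with $\|x-x^\star\|\le\varepsilon R$, where $0<\varepsilon\le1/2$.

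## III. NASH EQUILIBRIUM SEEKING WITH NOISE CANCELLATION

### A. The Smoothed Game

The algorithm runs in epochs, each of which halves $R$. Within an epoch, we translate and rescale so that
$$x^0=0,\qquad R=L=1,\qquad\mu=1/\kappa .$$
Define
$$F_r(x)=\mathbb E\,F(x+\zeta),\qquad\zeta\sim\mathcal N_r .$$
Agent $i$ can estimate the $i$-th entry of $F_r$ and the $i$-th row of $\nabla F_r$ from evaluations of $F_i$ alone.

Let $\delta\le1/2$ be the allowed failure probability, and let $C_0$ be a large absolute constant. The parameters are
$$q=\Big\lceil C_0\log\frac{n\kappa\log(2/\varepsilon)}{\delta}\Big\rceil,\qquad r=\frac1{8\sqrt\kappa},\qquad m=\lceil\kappa^{3/5}\rceil,$$
$$\lambda_0=\frac m{20\kappa},\qquad\rho_0=\frac{\lambda_0r}{320q^2},\qquad\tau=\Big(\frac{\rho_0}{10\kappa}\Big)^2. \tag{1}$$

### B. The Algorithm

The basic subproblem concerns the mapping
$$G(x)=F_r(x)+\lambda(x-a).$$
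For a compact convex set $X$, the *solution on $X$* is the unique $p\in X$ with $\langle G(p),x-p\rangle\ge0$ for all $x\in X$. Algorithm 1 halves a given bound on the distance to $p$.

For an integer $t\ge1$, let $\pi(t)$ be $t$ with its lowest nonzero binary digit set to zero.

---

**Algorithm 1:** $\mathrm{Halve}(a,\lambda,\rho,c,X)$, for $0<\lambda\le1$ and $c\in X\subseteq B(c,\rho)$

1. The hub broadcasts $c$. Agent $i$ returns the $i$-th row of $A=\nabla F_r(c)$.
2. Set $x_0=\hat x_0=c$, $K=\lceil10/\lambda\rceil$ and $\Phi_0(x)=\frac\lambda2(\|x-c\|^2-\rho^2)$.
3. For $t=0,\dots,K-1$:
   - If $t\ge1$, the hub broadcasts one compressed vector, and all agents set $\hat x_t=\hat x_{\pi(t)}+\mathcal C_\rho(x_t-x_{\pi(t)})$.
   - The agents return their entries of $F_r(\hat x_t)$. The hub computes
   $$f_t=F_r(\hat x_t)-A(\hat x_t-x_t)+\lambda(x_t-a),\qquad y_t=\Pi_X(x_t-f_t/4).$$
   - The hub broadcasts one compressed vector, and all agents set $\hat y_t=\hat x_t+\mathcal C_\rho(y_t-x_t)$.
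   - The agents return their entries of $F_r(\hat y_t)$. The hub computes
   $$g_t=F_r(\hat y_t)-A(\hat y_t-y_t)+\lambda(y_t-a),$$
   $$\ell_t(x)=\langle g_t,x-y_t\rangle+\tfrac\lambda2\|x-y_t\|^2,$$
   $$\Phi_{t+1}=\max\{\Phi_t,\ell_t\},\qquad x_{t+1}=\arg\min_X\Phi_{t+1}.$$
4. Return $x_K$.

---

If $\lambda>1$, the hub divides all replies by $\lambda$ and runs Algorithm 1 with parameter $1$. This replaces $G$ by $G/\lambda$ and leaves $p$ unchanged.

**Remark 1.** The agents never see accurate iterates: the error in $\hat x_t$ is as large as the whole set $X$. The hub knows this error, however, and subtracts its first-order effect.

Algorithm 2 finds the zero of $G$ by moving a small ball. Algorithm 3 is one epoch.

---

**Algorithm 2:** $\mathrm{Solve}(a,\lambda,c)$

Repeat the following *pass*.

1. Set $x=c$, $\rho=\rho_0$ and $X=B(c,\rho_0)$.
2. While $\rho>\tau$, update in turn $x\leftarrow\mathrm{Halve}(a,\lambda,\rho,x,X)$, $\rho\leftarrow\rho/2$, $X\leftarrow X\cap B(x,\rho)$.
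3. If $\|x-c\|<\rho_0-\tau$, return $x$. Otherwise set $c\leftarrow x$.

---

**Algorithm 3:** One epoch

1. Set $w=0$.
2. For $\nu=1,\frac12,\frac14,\dots$, ending with the first $\nu\le\mu/10$:
   - Set $w_{-1}=w_0=w$.
   - For $j=0,\dots,4m-1$, compute
   $$w_{j+1}=\mathrm{Solve}\Big(\tfrac m{m+1}w_j,\ (m+1)\nu,\ 2w_j-w_{j-1}\Big).$$
   - Set $w\leftarrow w_{4m}$.
3. Round $w$ with error at most $1/8$ and broadcast it as the next starting point.

---

Every transmitted scalar is estimated and rounded to absolute accuracy $(n\kappa q)^{-C_1}$, for a large absolute constant $C_1$. The hub keeps the unrounded $\hat x_t$ and $\hat y_t$ for its own computations. Appendix B accounts for these errors.

## IV. CONVERGENCE ANALYSIS

Assumptions 1–3 are in force throughout this section.

### A. Technical lemmas

**Lemma 1.** The mapping $F_r$ is smooth, $1$-Lipschitz and $\mu$-strongly monotone. Moreover:

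(a) its zero $\bar x$ satisfies $\|\bar x-x^\star\|\le r\sqrt\kappa=1/8$;

(b) $\|\nabla F_r(x)-\nabla F_r(y)\|_{\rm F}\le\sqrt n\,\|x-y\|/r$ for all $x,y$.

*Proof.* Smoothness comes from the Gaussian convolution, and averaging preserves the other two properties. Let $\zeta\sim\mathcal N_r$. Since $\mathbb EF(\bar x+\zeta)=0$,
$$\mu\|\bar x-x^\star\|^2\le\mathbb E\langle F(\bar x+\zeta),\bar x+\zeta-x^\star\rangle=\mathbb E\langle F(\bar x+\zeta)-F(\bar x),\zeta\rangle\le r^2 .$$
This proves (a).

For (b), let $Z\sim N(0,I)$. Gaussian integration by parts gives
$$\nabla F_r(x)=\frac{\sqrt n}r\,\mathbb E\big[F(x+rZ/\sqrt n)Z^\top\big]. \tag{2}$$
Put $h=F(x+rZ/\sqrt n)-F(y+rZ/\sqrt n)$. The coordinates of $Z$ are orthonormal in $L^2$, so Bessel's inequality gives $\|\mathbb E[h_iZ]\|^2\le\mathbb Eh_i^2$. Sum over $i$ and use $\|h\|\le\|x-y\|$. ∎

In operator norm, the Lipschitz constant of $\nabla F_r$ can be of order $\sqrt n/r$. Part (b) shows that for isotropic noise it behaves like $1/r$, as the next lemma makes precise. With $A=\nabla F_r(c)$, define
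$$\mathcal E(x,\xi)=F_r(x+\xi)-F_r(x)-A\xi .$$

**Lemma 2.** Fix $x$ and $c$, and let $\xi\sim\mathcal N_z$. For $q\ge2$, with probability at least $1-e^{-q}$,
$$\|\mathcal E(x,\xi)\|\le5qz(\|x-c\|+z)/r .$$

*Proof.* The mean of $\mathcal E(x,\xi)$ is $F_{r'}(x)-F_r(x)$, where $r'=\sqrt{r^2+z^2}$. Writing both terms with the same standard Gaussian vector bounds its norm by $r'-r\le z^2/(2r)$.

Let $\xi'$ be an independent copy of $\xi$. The Maurey–Pisier inequality [23] states that a smooth Lipschitz map $f$ satisfies
$$\|f(\xi)-\mathbb Ef(\xi)\|_{L^q}\le\tfrac\pi2\|\nabla f(\xi)\xi'\|_{L^q}.$$
For a fixed matrix $M$, Minkowski's inequality and the Gaussian moment bound give
$$\|M\xi'\|_{L^q}\le\sqrt q\,z\|M\|_{\rm F}/\sqrt n. \tag{3}$$
Take $f=\mathcal E(x,\cdot)$. By Lemma 1(b), $\|\nabla f(\xi)\|_{\rm F}\le\sqrt n(\|x-c\|+\|\xi\|)/r$. By (3), $\|\xi\|_{L^q}\le\sqrt q\,z$. Hence
$$\|f(\xi)-\mathbb Ef(\xi)\|_{L^q}\le\tfrac\pi2\,qz(\|x-c\|+z)/r .$$
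By Markov's inequality, the deviation exceeds $e$ times this bound with probability at most $e^{-q}$. Adding the mean finishes the proof. ∎

### B. Main results

The next lemma is the core of the analysis. It performs $O(1/\lambda)$ iterations for the price of $O(q)$ uncompressed broadcasts, plus $O(q)$ scalars per iteration.

**Lemma 3.** Suppose $\lambda\ge\lambda_0$ and $\tau\le\rho\le\rho_0$, and let $p$ be the solution on $X$. Except with probability $\mathrm{poly}(n,\kappa,q)e^{-q}$, the following hold for Algorithm 1.

- The output satisfies $\|x_K-p\|\le\rho/2$.
- There are $O(1/\lambda_0)$ exchanges with the hub.
- The hub broadcasts $O(qn+q/\lambda_0)$ scalars.
- Each agent returns $O(n+1/\lambda_0)$ scalars and makes $\mathrm{poly}(n,\kappa,q)$ evaluations.

*Proof.* See Appendix B. ∎

The next two lemmas assume that every call to Algorithm 1 succeeds.

**Lemma 4.** Let $\lambda\ge\lambda_0$, let $p$ be the zero of $G$, and suppose $\|c-p\|\le10$. Then Algorithm 2 returns a point within $\tau$ of $p$ after at most $1+2\|c-p\|^2/\rho_0^2$ passes.

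*Proof.* Let $p_c$ be the solution on $B(c,\rho_0)$. By Lemma 3, $p_c$ stays in $X$ during a pass, so it remains the solution on $X$. The pass therefore ends with $\|x-p_c\|\le\tau$.

If the stopping test succeeds, then $p_c$ is interior to the ball, and so $p_c=p$.

In general, $G(p_c)=\beta(c-p_c)$ for some $\beta\ge0$. If $\beta>0$, monotonicity gives $\langle c-p_c,p_c-p\rangle\ge0$. If $\beta=0$, the same holds because $p_c=p$. Thus
$$\|p_c-p\|^2\le\|c-p\|^2-\|c-p_c\|^2 .$$
If the test fails, then $\|c-p_c\|\ge\rho_0-2\tau$. Since $\tau\le\rho_0^2/100$,
$$\|x-p\|^2\le\|c-p\|^2-(\rho_0-2\tau)^2+20\tau+\tau^2\le\|c-p\|^2-\rho_0^2/2 .$$
This bounds the number of passes. ∎

**Lemma 5.** Algorithm 3 outputs a point within $1/2$ of $x^\star$. It makes $O(q^6m)$ calls to Algorithm 1.

*Proof.* Let $H_\nu(x)=F_r(x)+\nu x$, with zero $x_\nu$. Monotonicity of $F_r$ gives $\langle x_\nu,x_\nu-\bar x\rangle\le0$, so $\|x_\nu\|\le\|\bar x\|\le9/8$.

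We show by induction that stage $\nu$ starts with $\|H_\nu(w_0)\|\le4\nu$. This holds for $\nu=1$, since $\|F_r(0)\|\le9/8$.

*Exact iterates.* Let $P(w)$ be the zero of $H_\nu(\cdot)+m\nu(\cdot-w)$. The map $P$ is nonexpansive. The $j$-th call to Algorithm 2 approximates $P(w_j)$, and its parameter satisfies $(m+1)\nu\ge\lambda_0$.

Define $u_0=w_0$ and $u_{j+1}=P(u_j)$. For $j\ge-1$, put $d_j=-H_\nu(u_{j+1})/(m\nu)$. Then $\|d_{-1}\|\le4/m$, and $d_j=u_{j+1}-u_j$ for $j\ge0$. Since $H_\nu$ is $\nu$-strongly monotone, $m\langle d_{j-1}-d_j,d_j\rangle\ge\|d_j\|^2$. Equivalently,
$$\|d_j-d_{j-1}\|^2+(1+2/m)\|d_j\|^2\le\|d_{j-1}\|^2. \tag{4}$$
Because $(1+2/m)^m\ge3$, inequality (4) yields
$$\|H_\nu(u_{4m})\|\le\frac{4\nu}9,\qquad\sum_{j\ge0}\|d_j-d_{j-1}\|^2\le\frac{16}{m^2}. \tag{5}$$

*Computed iterates.* The parameters (1) satisfy $16m\tau\le m^{-3/2}$ and $8m\tau\le\nu/18$. We claim that $\|w_j-u_j\|\le j\tau$. Suppose this holds up to index $j$, and let
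$$e_j=\|2w_j-w_{j-1}-P(w_j)\|$$
be the error of the warm start. Then $e_0\le4/m$, and for $j\ge1$,
$$e_j\le\|d_j-d_{j-1}\|+16m\tau .$$
In particular $e_j\le10$. Lemma 4 and nonexpansiveness give the claim for $j+1$.

By (5), $\sum_je_j^2\le56/m^2$. By Lemma 4, the number of passes in the stage is therefore at most
$$4m+\frac{112}{m^2\rho_0^2}=O\Big(m+\frac{q^4\kappa^3}{m^4}\Big)=O(q^4m).$$
Each pass makes $O(q)$ calls, and there are $O(q)$ stages.

*End of a stage.* We have $\|H_\nu(w_{4m})\|\le4\nu/9+8m\tau\le\nu/2$. Hence $\|w_{4m}\|\le\|x_\nu\|+1/2\le2$, and $\|H_{\nu/2}(w_{4m})\|\le3\nu/2$. This continues the induction.

After the last stage, $\|F_r(w)\|\le5\nu/2\le\mu/4$, so $\|w-\bar x\|\le1/4$. Lemma 1(a) and the rounding each add at most $1/8$. ∎

**Theorem 1.** Let Assumptions 1–3 hold, and run $N=\lceil\log_2(1/\varepsilon)\rceil$ epochs. With probability at least $1-\delta$, all agents obtain a profile $x$ with $\|x-x^\star\|\le\varepsilon R$, and the total cost is
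$$O\big(q^8\,\bar d\,(n^2\kappa^{3/5}+n\kappa)\,N\big)\ \text{ bits}.$$
The protocol uses $O(q^6\kappa N)$ exchanges with the hub and $\mathrm{poly}(n,\kappa,q)N$ gradient evaluations per agent.

*Proof.* Until a call to Algorithm 1 fails, Lemma 5 bounds the number of calls by $O(q^6mN)$. For large $C_0$, Lemma 3 and a union bound show that no call fails with probability at least $1-\delta$. Each epoch then halves the error bound.

All transmitted scalars have polynomially bounded magnitude in the units of their epoch. Each therefore takes $O(q)$ bits, including headers. Since $m/\lambda_0=20\kappa$, Lemma 3 shows that in each epoch the hub broadcasts, and each agent returns, $O(q^8(nm+\kappa))$ bits. These take $O(q^6\kappa)$ exchanges.

A broadcast uses the $n-1$ links of a spanning tree directed away from the hub. Replies follow shortest paths, whose lengths sum to $(n-1)\bar d$. ∎

**Corollary 1.** Suppose that $F$ is only monotone and $L$-Lipschitz, with a zero in $B(x^0,R)$. A profile with $\|F(x)\|\le\varepsilon LR$ can be found with $\tilde O(\bar d(n^2\varepsilon^{-3/5}+n/\varepsilon))$ bits.

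*Proof.* Apply Theorem 1, with accuracy $\varepsilon/3$, to $F+\frac{\varepsilon L}3(\cdot-x^0)$. Its condition number is $O(1/\varepsilon)$. Its zero lies in $B(x^0,R)$, and there $\|F\|\le\varepsilon LR/3$. ∎

**Remark 2.** The exponent has a simple source. Smoothing is harmless up to radius $r\approx R/\sqrt\kappa$. For isotropic noise, the smoothed Jacobian then acts as if it were Lipschitz with constant $L_2=L/r$. The second-order rate $(L_2R/\mu)^{2/5}$ equals $\kappa^{3/5}$. A second-order method cannot be applied directly, because the true Lipschitz constant may be $\sqrt n$ times larger. Algorithm 1 closes this gap.

## V. RESTRICTED STRONGLY MONOTONE GAMES

Under Assumption 4, an extragradient step with step-size $1/(4L)$ multiplies $\|x-x^\star\|^2$ by at most $1-1/(4\kappa)$ (see [8]). With rounded iterates, this solves the problem with $\tilde O(n^2\kappa)$ bits on any strongly connected graph. We show that this bound cannot be improved beyond logarithmic factors.

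**Theorem 2.** There are absolute constants $c_0,\kappa_0>0$ such that the following holds for $\kappa\ge\kappa_0$, $n\ge\kappa^5$ and every graph. Consider a protocol in which each agent makes at most $Q=\exp(n^{1/4})$ evaluations. Suppose it achieves $\varepsilon=1/4$, with probability at least $2/3$, on every game that satisfies Assumptions 2 and 4 with condition number $\kappa$. Then, on some such game, its cost is at least $c_0n^2\kappa$ with probability at least $1/2$.

The hard game has $\Theta(\kappa)$ stages. Each stage requires help from a small hidden set of agents. These agents cannot be told apart from the others until they receive a fresh vector that takes $\Omega(n)$ bits to describe.

### A. The hard game

Notation is local to this section and Appendix C. Put
$$T=\lfloor\kappa/1800\rfloor,\qquad k=\lceil n^{1/3}\rceil,\qquad\sigma=\frac1{32T},\qquad\theta=\frac\sigma6 .$$
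There are $\lfloor n/2\rfloor$ agents of type I, with joint action $x$. The other $n'$ agents are of type II, with joint action $w$.

Choose uniformly random orthonormal vectors $v_1,\dots,v_T$ in the $x$-space. Independently, choose uniformly random disjoint sets $S_1,\dots,S_T$, each containing $k$ agents of type II. Let $x_t=v_1+\dots+v_t$ and $x^\star=x_T$. Let $w^\star_j=k^{-1/2}$ on $\bigcup_sS_s$, and $w_j^\star=0$ elsewhere. The starting point is the origin, and $R=\sqrt{2T}$.

Write $[u]=\min\{1,\max\{0,u\}\}$, and let $\Pi$ be the projection onto the ball $B(0,4\sqrt T)$ in either space. For $1\le s\le T$, define
$$\alpha_s=\big[4(\langle v_s,\Pi x\rangle-\theta)\big],\qquad\gamma_s=\big[2-4\|x-x_s\|\big],$$
$$\omega_s(w)=\frac1k\sum_{j\in S_s}[\sqrt k\,w_j],\qquad\beta_s=\big[4\omega_s(\Pi w)-2\big].$$
Set $\alpha_{T+1}=0$, $\beta_0=1$ and $h_s=\max\{\alpha_s,\alpha_{s+1},\beta_{s-1}\}$. The game mapping is
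$$F^{\rm I}=x-\sum_{s=1}^Th_sv_s,$$
$$F^{\rm II}_j=\begin{cases}\sigma(w_j-\gamma_Tw_j^\star)-\gamma_s\dfrac{1-[\sqrt k\,w_j]}{\sqrt k},&j\in S_s,\\[4pt] \sigma w_j,&j\notin\bigcup_sS_s.\end{cases} \tag{6}$$
Each cost is the integral of the corresponding entry in the agent's own action. Informally, a point near $x_t$ makes the agents in $S_t$ raise their actions, and this in turn reveals $v_{t+1}$.

**Lemma 6.** The mapping (6) is $13$-Lipschitz and satisfies Assumption 4 with $\mu=\sigma/4$ and zero $(x^\star,w^\star)$. With probability $1-o(1)$, every cost is strongly convex in the agent's own action.

*Proof.* See Appendix C. ∎

Since $\kappa\mu\ge13$, we may take $L=\kappa\mu$. Here and below, $o(1)$ refers to $\kappa\to\infty$, uniformly over $n\ge\kappa^5$.

### B. Proof of Theorem 2

We use two standard bounds.

- If $v$ is uniform on the unit sphere of an $l$-dimensional subspace and $\|u\|\le1$, then $\mathbb P(\langle v,u\rangle\ge a)\le e^{-la^2/2}$ for $a\ge0$ [24].
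- A hypergeometric count with at most $k$ draws, or at most $k$ marked items, exceeds its mean by $ak$ with probability at most $e^{-2a^2k}$ [25].

*A staged run.* Run the protocol with modified answers, in stages $t=1,\dots,\lfloor T/2\rfloor$. During stage $t$, answer every evaluation using (6) with
$$\alpha_s=\gamma_s=0\quad(s>t),\qquad\beta_s=0\quad(s\ge t). \tag{7}$$
A type II agent *wakes* in stage $t$ when, during that stage, it first evaluates at a point with $\|x-x_t\|<1/2$. The stage ends when $\lfloor n'/10\rfloor$ agents have woken.

The answers in stage $t$ depend only on $v_1,\dots,v_t$, on $S_1,\dots,S_{t-1}$, and on which woken agents belong to $S_t$. We reveal the random data in this order. The answers given to a type II agent before it wakes involve neither $v_t$ nor $S_t$.

*Step 1: the staged answers are correct with probability $1-o(1)$.* Fix an evaluation in stage $t$.

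For $s>t$, the vector $v_s$ is conditionally uniform on a sphere in a subspace of dimension at least $n/3$. Therefore
$$\mathbb P(\langle v_s,\Pi x\rangle>\theta)\le\exp(-\Omega(n/T^3))\le\exp(-\Omega(n^{2/5})).$$
Outside this event, $\alpha_s=0$. Also $\gamma_s=0$, because $\gamma_s>0$ implies $\Pi x=x$ and $\langle v_s,x\rangle>1/2$.

Next, membership in $S_t$ is revealed for at most $n'/10$ agents, drawn from a pool of at least $n'/2$. Although they are chosen adaptively, exchangeability shows that the number of members found is dominated by a hypergeometric count with mean at most $k/5$. Except with probability $e^{-\Omega(k)}$, at most $k/4$ members are found during the stage.

For the evaluation point, let $U=\{j:\sqrt k(\Pi w)_j\ge1/8\}$. Then $|U|\le1024kT\le n'/32$. For each $s\ge t$, the unrevealed members of $S_s$ form a uniform subset of a pool of at least $n'/2$ agents. Except with probability $e^{-\Omega(k)}$, at most $k/8$ of them lie in $U$. Consequently
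$$\omega_s(\Pi w)\le\tfrac14+\tfrac18+\tfrac18=\tfrac12 ,$$
and $\beta_s=0$.

There are at most $nQ$ evaluations. If the protocol finishes during the staged run, count its output profile as one more. A union bound over evaluations and indices $s$ shows that, with probability $1-o(1)$, (7) is true at all these points. The staged run then coincides with the real run for as long as it lasts.

*Step 2: waking an agent is expensive.* Condition on the history at the start of stage $t$, including the shared random source, $v_1,\dots,v_{t-1}$ and $S_1,\dots,S_{t-1}$.

Fix a type II agent and a binary string of length at most $n/10$. Simulate the agent from its current state, using that string as its further incoming messages and setting $\gamma_t=0$ in its answers. This produces at most $Q$ evaluation points, all independent of $v_t$.

A fixed point $x$ satisfies $\|x-x_{t-1}-v_t\|<1/2$ only if the angle between $v_t$ and $x-x_{t-1}$ is less than $30^\circ$. This has probability at most $e^{-n/8}$. Summing over stages, agents, strings and points gives
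$$Tn\,2^{n/10+1}Q\,e^{-n/8}=o(1).$$
So, with probability $1-o(1)$, every agent that wakes in a stage has read more than $n/10$ bits during that stage. Each completed stage then costs at least $\lfloor n'/10\rfloor\,n/10\ge n^2/300$ bits.

*Step 3: all stages must be completed.* Suppose the protocol finishes during stage $t\le T/2$, with error at most $R/4$. Then its output satisfies $\Pi x=x$. By Step 1, $\langle v_s,x\rangle\le\theta$ for every $s>t$. Hence
$$\|x-x^\star\|^2\ge\tfrac T2(1-\theta)^2>\tfrac T8=(R/4)^2,$$
a contradiction.

Thus, with probability at least $2/3-o(1)$, the random game satisfies the assumptions and the cost is at least $\lfloor T/2\rfloor n^2/300$. Averaging over the game proves the theorem. ∎

**Corollary 2.** On the complete graph, take $n=\lceil\kappa^5\rceil$ and $\varepsilon=1/4$, and allow $\exp(n^{1/4})$ evaluations per agent. Strongly monotone games can be solved with $\tilde O(n^2\kappa^{3/5})$ bits. Restricted strongly monotone games have bit complexity $\tilde\Theta(n^2\kappa)$.

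*Proof.* The protocol of Theorem 1 makes polynomially many evaluations, so it is admissible for large $\kappa$. Combine it with Theorem 2 and the extragradient bound. ∎

## VI. CONCLUSION AND FUTURE WORK

In strongly monotone games, compression can reduce the total communication by a polynomial factor in the condition number. Under restricted strong monotonicity, it can save at most logarithmic factors over quantized extragradient play in large games.

Several questions remain. We do not know whether $3/5$ is the best exponent for strongly monotone games. Our algorithm needs a hub, shared randomness and many local evaluations, and its logarithmic factors have not been optimized. It improves on $n^2\kappa$ only when $\bar d\ll\kappa^{2/5}$. Finally, Theorem 2 concerns agents that access their costs through evaluations. Whether it extends to agents holding a complete description of their costs is open.

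## VII. APPENDIX

### A. Proof of Claim 1

Let $P$ be the projection onto $u^\perp$. The vectors $PZ_j$ are independent of $(a_j)_j$ and $\zeta$, which together determine $s$ and $w$. Since $\|w\|=1$, the vector $Y=\sum_jw_jPZ_j$ has conditional law $N(0,P)$. Thus $Y$ is independent of $\zeta$, and
$$\mathcal C_z(\Delta)=\sigma(bu+Y)=\Delta+\sigma(\zeta u+Y)$$
has the stated law.

For $j\ge2$, Markov's inequality gives
$$\mathbb P(s>j\mid b)=\mathbb P(\chi_j^2<b^2\mid b)\le e^{b^2/2}2^{-j/2}.$$
This is at most $e^{-q}$ for $j=\lceil2b^2+3q\rceil$. Moreover $b^2\le2n\|\Delta\|^2/z^2+2\zeta^2$, and $\zeta^2\le2q$ except with probability $e^{-q}$. Combining these bounds proves the claim. ∎

### B. Proof of Lemma 3

The proof uses only that $F$ is monotone and $1$-Lipschitz. These properties also hold for $F/\lambda$ when $\lambda>1$, so we may assume $\lambda\le1$. Let $\eta=\lambda\rho/8$ and $h=\lceil\log_2K\rceil\le q$.

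*Compression errors.* For the unrounded decoded vectors, write
$$\hat x_t=x_t+\xi_t,\qquad\hat y_t=y_t+\xi_t+\xi_t' .$$
By Claim 1, $\xi_t$ is a sum of at most $h$ independent $\mathcal N_\rho$ vectors, whose indices are determined by $t$. It is independent of $p$ and $c$, which are fixed before the call. The vector $\xi_t'\sim\mathcal N_\rho$ is independent of $(y_t,\xi_t)$.

By (3) and Markov's inequality, $\|\xi_t\|,\|\xi_t'\|\le3q\rho$, each except with probability $e^{-q}$. Since $p,y_t\in B(c,\rho)$, Lemma 2 then gives, each except with probability $e^{-q}$,
$$\|\mathcal E(p,\xi_t)\|\le\frac{10q^2\rho^2}r,\qquad\|\mathcal E(y_t+\xi_t,\xi_t')\|\le\frac{20q^2\rho^2}r .$$
By (1), both bounds are at most $\eta/2$.

Define
$$G_t(x)=G(x)+\mathcal E(x,\xi_t)=F_r(x+\xi_t)-A\xi_t+\lambda(x-a).$$
For every value of $\xi_t$, this mapping is $\lambda$-strongly monotone and $2$-Lipschitz. With exact replies,
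$$f_t=G_t(x_t),\qquad g_t=G_t(y_t)+\mathcal E(y_t+\xi_t,\xi_t').$$

The iterate $x_t$ may depend on $\xi_t$, so Lemma 2 need not apply to $\mathcal E(x_t,\xi_t)$. We avoid this term altogether by comparing $G_t$ with $G$ only at the fixed point $p$.

*Numerical errors.* Each entry of $F_r$ is the mean of a random variable with polynomially bounded variance. By (2), the same holds for each entry of $\nabla F_r$, after subtracting $F(x)$ inside the expectation. A median of $O(q)$ sample means therefore attains accuracy $(n\kappa q)^{-C_1}$, except with probability $e^{-q}$, using $\mathrm{poly}(n,\kappa,q)$ evaluations.

Each compressed vector has input norm at most $2\rho$. Except with probability $\mathrm{poly}(n,q)e^{-q}$, it uses $O(n+q)$ shared vectors, each of norm $O(\sqrt{qn})$. Rounding its coefficients thus causes an inverse-polynomially small decoding error. The effect of rounding $c$ is controlled by Lemma 1(b).

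Since $\eta\ge\lambda_0\tau/8\ge(\kappa q)^{-O(1)}$, a large enough $C_1$ makes the total numerical error in each of $f_t$ and $g_t$ at most $\eta/2$. Outside the stated failure probability, we therefore have for all $t$
$$\|f_t-G_t(x_t)\|\le\eta,\qquad\|g_t-G_t(y_t)\|\le\eta,\qquad\|G_t(p)-G(p)\|\le\eta. \tag{8}$$
The rest of the proof is deterministic, apart from the message lengths.

*The models are valid at $p$.* Let $d=\|p-y_t\|$. By (8), strong monotonicity of $G_t$, and $\langle G(p),p-y_t\rangle\le0$,
$$\ell_t(p)\le2\eta d-\tfrac\lambda2d^2\le2\eta^2/\lambda .$$
Also $\Phi_0(p)\le0$. Let $\varphi_t=\min_X\Phi_t$. Each $\Phi_t$ is $\lambda$-strongly convex, so
$$\varphi_t+\tfrac\lambda2\|x-x_t\|^2\le\Phi_t(x)\quad(x\in X),\qquad\Phi_t(p)\le2\eta^2/\lambda. \tag{9}$$

*Progress.* Fix $x\in X$, and put $b_t=\|x_t-y_t\|$ and $b=\|x-y_t\|$. The projection defining $y_t$ gives
$$\langle f_t,x-y_t\rangle\ge4\langle x_t-y_t,x-y_t\rangle=2\big(b_t^2+b^2-\|x-x_t\|^2\big).$$
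By (8), $\|g_t-f_t\|\le2b_t+2\eta$. Hence
$$\ell_t(x)\ge2b_t^2+2b^2-2b_tb-2\eta b-2\|x-x_t\|^2\ge b_t^2-\eta^2-2\|x-x_t\|^2 .$$
Take $\vartheta=\lambda/5$, so that $(1-\vartheta)\lambda/2\ge2\vartheta$. Using $\Phi_{t+1}\ge(1-\vartheta)\Phi_t+\vartheta\ell_t$ and (9), we obtain
$$\varphi_{t+1}\ge(1-\vartheta)\varphi_t+\vartheta(b_t^2-\eta^2). \tag{10}$$
Since $\varphi_0=-\lambda\rho^2/2$ and $\vartheta K\ge2$, it follows that $\varphi_K\ge-e^{-2}\lambda\rho^2/2-\eta^2$. Now (9) with $x=p$ gives
$$\|x_K-p\|^2\le6\eta^2/\lambda^2+e^{-2}\rho^2\le\rho^2/4 .$$

*Movement.* By (9), $\varphi_K-\varphi_0\le\lambda\rho^2$. For $s<t$, we have $\Phi_t\ge\Phi_s$, and so
$$\tfrac\lambda2\|x_t-x_s\|^2\le\varphi_t-\varphi_s .$$
For each fixed value of $t-\pi(t)$, the intervals $[\pi(t),t]$ have disjoint interiors. There are at most $h$ such values. Therefore
$$\sum_{t=1}^{K-1}\|x_t-x_{\pi(t)}\|^2\le2h\rho^2 .$$
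Summing (10), and using $\varphi_t\le2\eta^2/\lambda$ and $K\le11/\lambda$, gives
$$\sum_{t<K}b_t^2\le\frac{\varphi_K-\varphi_0}\vartheta+K\Big(\frac{2\eta^2}\lambda+\eta^2\Big)\le6\rho^2 .$$

*Communication.* By Claim 1, the hub broadcasts at most $n+4n(2h+6)+24qK$ scalars. Each agent returns $n+2K$ scalars, in $2K+1$ exchanges. ∎

### C. Proof of Lemma 6

*Lipschitz continuity.* The maps $x\mapsto(\langle v_s,\Pi x\rangle)_s$ and $w\mapsto(\omega_s(\Pi w))_s$ are $1$-Lipschitz. Hence $(h_s)_s$ is $\sqrt{32}$-Lipschitz, and $F^{\rm I}$ is $7$-Lipschitz.

In $F^{\rm II}$, the terms multiplied by $\sigma$ have Lipschitz constant at most $\sigma+4\sigma\sqrt T\le1$. For each $s$, the remaining term is the product of the $4$-Lipschitz function $\gamma_s\in[0,1]$ and a $1$-Lipschitz vector of norm at most $1$. The sets $\{\gamma_s>0\}$ are disjoint, so the sum of these terms is $5$-Lipschitz. The total is at most $13$.

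*Strong convexity in the own action.* For a type II agent, $F_j^{\rm II}-\sigma w_j$ is nondecreasing in $w_j$.

By the spherical tail bound, with probability $1-o(1)$ we have $\sum_s(v_s)_i^2\le1/144$ for every $i$. On this event, $F^{\rm I}_i$ increases in $x_i$ with slope at least $1-\sqrt{32}/12\ge1/2$.

*Restricted strong monotonicity.* Direct substitution shows that $(x^\star,w^\star)$ is a zero. Let $D=\|x-x^\star\|^2$ and $D'=\|w-w^\star\|^2$. We must show that
$$M:=\langle F^{\rm I},x-x^\star\rangle+\langle F^{\rm II},w-w^\star\rangle\ge\tfrac\sigma4(D+D').$$
Put
$$M_1=\langle F^{\rm I},x-x^\star\rangle,\qquad M_2=\sum_s\gamma_s(1-\omega_s(w))^2 .$$
The inequality $(1-[u])(1-u)\ge(1-[u])^2$, together with Jensen's and Young's inequalities, gives
$$M\ge M_1+M_2+\tfrac\sigma2D'-\tfrac{\sigma T}2(1-\gamma_T)^2. \tag{11}$$

*Case 1: $D\le1/16$.* Then every $h_s=1$ and $\gamma_T=1$. So $M_1=D$, and (11) suffices.

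*Case 2: $D\ge4T$.* Then $M_1\ge D-\sqrt{TD}\ge D/2$, and (11) suffices.

*Case 3: $1/16<D<4T$.* Here $\Pi x=x$. Since $\sigma T=1/32$, by (11) it is enough to prove
$$M_1+M_2+\tfrac\sigma4D'\ge\tfrac3{64}. \tag{12}$$

Let $y_s=\langle v_s,x\rangle$. Set $b_s=1$ if $y_s\ge1/2$, and $b_s=0$ otherwise. Let $x_\perp$ be the component of $x$ orthogonal to all the $v_s$. Then
$$M_1=\|x_\perp\|^2+\sum_sm_s,\qquad m_s=(h_s-y_s)(1-y_s).$$

If $b_s=1$, then $h_s=1$ and $m_s=(1-y_s)^2$. If $b_s=0$, then $m_s\ge y_s^2-3\theta$, as we check on three ranges.

- For $y_s<0$, use $h_s\ge0$.
- For $0\le y_s\le2\theta$, use $m_s\ge-2\theta$ and $y_s^2\le\theta$.
- For $2\theta<y_s<1/2$, use $h_s\ge\alpha_s\ge2y_s$.

Since $3\theta T=1/64$,
$$M_1\ge\Big\|x-\sum_sb_sv_s\Big\|^2-\tfrac1{64}. \tag{13}$$

If $D'\ge8T$, then $\sigma D'/4\ge1/16$, and (12) follows. So assume $D'<8T$, which gives $\Pi w=w$.

If some $s$ has $b_s=0$ and $h_s=1$, then $m_s\ge1/4$. Hence $M_1\ge1/4-1/64$, and (12) follows.

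In the remaining situation, $h_s=1$ implies $b_s=1$. We have $h_1=1$, and $b_{s+1}=1$ implies $h_s=1$. Therefore $\sum_sb_sv_s=x_t$ for some $t\ge1$.

- If $\|x-x_t\|\ge1/4$, then (13) gives (12).
- If $\|x-x_t\|<1/4$, then $\gamma_t=1$, and $t<T$ because $D>1/16$. Since $b_{t+1}=0$, we have $\beta_t\le h_{t+1}<1$, and so $\omega_t(w)<3/4$. Hence $M_2\ge1/16$, which together with (13) gives (12). ∎

## REFERENCES

[1] X. Chen, Y. Wu, X. Yi, M. Huang, and L. Shi, "Linear convergent distributed Nash equilibrium seeking with compression," arXiv:2211.07849, 2022.

[2] M. Ye and G. Hu, "Distributed Nash equilibrium seeking by a consensus based approach," *IEEE Trans. Autom. Control*, 2017.

[3] T. Tatarenko, W. Shi, and A. Nedić, "Geometric convergence of gradient play algorithms for distributed Nash equilibrium seeking," *IEEE Trans. Autom. Control*, 2021.

[4] T. Tatarenko and A. Nedić, "Fast distributed Nash equilibrium seeking in monotone games," arXiv:2507.11703, 2025.

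[5] Z. Ren, C. Jiang, L. Wang, Y. Liu, and K. Ding, "Distributed Nash equilibrium seeking with logarithmic bit rates over digital channels," arXiv:2608.12022, 2026.

[6] B. Balani, T. Yoon, and N. Loizou, "Compressed per-player local methods for multiplayer federated learning: Exact convergence via increment sharing," arXiv:2611.08686, 2026.

[7] A. Beznosikov, P. Richtárik, M. Diskin, M. Ryabinin, and A. Gasnikov, "Distributed methods with compressed communication for solving variational inequalities, with theoretical guarantees," arXiv:2110.03313, 2021.

[8] E. Gorbunov, H. Berard, G. Gidel, and N. Loizou, "Stochastic extragradient: General analysis and improved rates," *AISTATS*, 2022.

[9] J. Zhang, M. Hong, and S. Zhang, "On lower iteration complexity bounds for the convex concave saddle point problems," *Math. Program.*, 2022.

[10] A. Nemirovski, S. Onn, and U. G. Rothblum, "Accuracy certificates for computational problems with convex structure," *Math. Oper. Res.*, 2010.

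[11] M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. P. Woodruff, and G. Ye, "Improving the bit complexity of communication for distributed convex optimization," *STOC*, 2024.

[12] E. R. Obzherin et al., "Certified residual quasi-Newton methods for distributed variational inequalities," arXiv:2609.22481, 2026.

[13] C. Philippenko and A. Dieuleveut, "Preserved central model for faster bidirectional compression in distributed settings," arXiv:2102.12528, 2021.

[14] M. Hegazy, R. Leluc, C. T. Li, and A. Dieuleveut, "Compression with exact error distribution for federated learning," arXiv:2310.20682, 2023.

[15] C. Dwork, M. Naor, T. Pitassi, and G. N. Rothblum, "Differential privacy under continual observation," *STOC*, 2010.

[16] Y. Nesterov and L. Scrimali, "Solving strongly monotone variational and quasi-variational inequalities," *Discrete Contin. Dyn. Syst.*, 2011.

[17] Y. Carmon et al., "Acceleration with a ball optimization oracle," *NeurIPS*, 2020.

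[18] H. Zhang, W. Wu, C. Zhang, C. Fang, H. Li, and Z. Lin, "Matching higher-order oracle complexity for smooth monotone variational inequalities," arXiv:2609.13462, 2026.

[19] X. Zhang, L. Chen, L. Pan, C. Liu, J. Yang, and J. Zhang, "Optimal high-order methods for solving monotone variational inequalities," arXiv:2609.23557, 2026.

[20] R. Jiang and T. Yoon, "Anchored extra-proximal methods: Optimal higher-order methods for monotone inclusion problems," arXiv:2609.30212, 2026.

[21] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," *NeurIPS*, 2016.

[22] S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, and A. Sidford, "Complexity of highly parallel non-smooth convex optimization," *NeurIPS*, 2019.

[23] G. Pisier, "Probabilistic methods in the geometry of Banach spaces," in *Probability and Analysis*, Lecture Notes in Math. 1206, 1986.

[24] K. Ball, "An elementary introduction to modern convex geometry," in *Flavors of Geometry*, 1997.

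[25] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, 1963.
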